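\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Network Transfer Learning without Rankings: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of estimating a target network on $n$ nodes from a subgraph on $n_Q$ nodes, with help from a source network that has the same latent positions. Jalan, Mazumdar, Mukherjee and Sarkar proved that a neighborhood averaging algorithm has mean-squared error $O(R)$, where $R=(d/2)^{b/2}(\log n/n_Q)^{b/(2d)}$, $d$ is the latent dimension, and $b\le 1$ is the H\"older exponent of the target. We give a short proof of their theorem from Hoeffding's inequality and the triangle inequality. The proof shows that the algorithm only ever averages over nodes that are close in latent space. It does not need their rankings assumption, and it bounds the error of every off-diagonal entry by $O(R)$. The mean-squared error is therefore $O(R^2)$.
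\end{abstract}

\section{Introduction}

In {\em transfer learning}, plentiful data from one distribution compensate for scarce data from another. Jalan, Mazumdar, Mukherjee and Sarkar \cite{JMMS24} posed a version of this problem for random graphs, motivated by metabolic networks in which only a few metabolites have been tested. Their main result, Theorem~2.3 of \cite{JMMS24}, shows that a whole network can be estimated although most of its nodes have no observed edges. In this paper we give a simpler proof of that result, with fewer hypotheses and a stronger conclusion.

{\bf Latent variable models.} Let $\bx_1,\dots,\bx_n$ be independent uniform points of $\X=[0,1]^d$, and let $f_P,f_Q:\X\times\X\to[0,1]$ be symmetric functions. The source and the target are the $n\times n$ matrices
\[
P_{ij}=f_P(\bx_i,\bx_j),\qquad Q_{ij}=f_Q(\bx_i,\bx_j).
\]
Neither the points nor the functions are observed.

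{\bf Transfer learning on networks.} A set $S\subset[n]$ of $n_Q\ge2$ nodes is chosen independently of the latent positions, for instance uniformly at random. The data are $S$ and two symmetric adjacency matrices, $A_P$ on $[n]$ and $A_Q$ on $S$. Given $S$ and the latent positions, all edges of the two graphs are independent, with $A_{P;ij}\sim\mathrm{Bernoulli}(P_{ij})$ and $A_{Q;rs}\sim\mathrm{Bernoulli}(Q_{rs})$. Self-loops may be sampled in the same way or left out. The task is to estimate all of $Q$.

\begin{theorem}[Theorem~\ref{thm:main}, Informal]
Suppose that $f_P,f_Q$ are smooth, that the source separates distant latent positions, and that $\log n=o(n_Q)$. Then the estimator $\hat Q$ of \cite{JMMS24} satisfies
\[
\PP\Big[\max_{i\ne j}|\hat Q_{ij}-Q_{ij}|\le o(1)\Big]\ge1-2n^{-2}.
\]
\end{theorem}

{\bf Relationship between source and target.} The estimator compares nodes through their counts of common neighbors.

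\begin{defn}[Graph Distance \cite{MCS21,JMMS24}]\label{def:dist}
For symmetric $G\in[0,1]^{n\times n}$ and $i\ne j$, put
\[
d_G(i,j):=\sum_{\ell\ne i,j}\big((G^2)_{i\ell}-(G^2)_{j\ell}\big)^2,
\qquad
\delta_G(i,j):=\sqrt{d_G(i,j)/n^3}\in[0,1].
\]
\end{defn}

Besides smoothness, \cite{JMMS24} makes two assumptions. The {\em rankings assumption} says that the nodes nearest to $i$ under $d_P$ are also among the nearest under $d_Q$. The {\em separation assumption} (Assumption~\ref{ass:sep} below) bounds $d_P$ from below in terms of latent distance.

The original proof is built around the first assumption and has nineteen auxiliary statements. It converts empirical quantiles in $S$ to quantiles of $d_P$ in $[n]$, and these to quantiles of $d_Q$. It then passes from $d_Q$ to differences between rows of $Q$, at the cost of a square root. This controls only part of the smoothing error. The rest requires a bound on the number of neighborhoods that can contain a given node.

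We argue from the second assumption. Each node $i$ has many sampled nodes near it in latent space. A selected neighbor $r$ must look at least as close to $i$ as one of them, so separation forces $\bx_r$ to be near $\bx_i$. Since $f_Q$ is smooth in the same latent positions, every term in the average defining $\hat Q_{ij}$ already has nearly the right mean. This gives two contributions.

{\bf (1) A Short Proof.} We prove Theorem~2.3 of \cite{JMMS24}, including its dependence on $d$, with three applications of Hoeffding's inequality. The quantile conversions, the distance $d_Q$, the splitting of the smoothing error and the neighborhood counts are all unnecessary.

{\bf (2) A Stronger Guarantee.} The same argument removes the rankings assumption, bounds individual entries, and squares the rate for the mean-squared error (Theorem~\ref{thm:main}).

The complete proof is in Appendix~\ref{app:proofs}.

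\subsection{Other Related Work}

The ingredients of our proof are known. Mao, Chakrabarti and Sarkar \cite{MCS21} introduced $d_G$ and the separation assumption, and used them to prove consistency of nearest neighbor regression for node covariates. Our argument is a nearest neighbor analysis of this kind, applied to pairs of nodes. The square root $\delta_G$ is, apart from two omitted terms, the codegree distance of Auerbach \cite{Aue22}, who proves its uniform convergence and relates it to work of Lov\'asz and Szegedy \cite{LS10}. Comparing a selected neighbor with a node that is close in latent space is a step in the analysis of neighborhood smoothing by Zhang, Levina and Zhu \cite{ZLZ17}.

The closest precedent is inside \cite{JMMS24}. The proof of its Proposition~A.20 confines the neighborhoods defined by $d_P$ to small latent balls, but uses this only to count the neighborhoods containing a node. Our observation is that the same fact, proved for the empirical neighborhoods, controls the entire smoothing error.

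For a single network, the neighborhoods depend on the edges being averaged, and entrywise analyses delete a node to deal with this \cite{EBW16,AK26}. Here the two come from different graphs, so no such device is needed. Later work on transfer studies low-rank matrix completion \cite{JJMMS25}, graphon estimation \cite{WCMC25} and side information from embeddings \cite{CTD26}. These papers analyze other estimators, and we know of no other proof of the theorem considered here.

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, and $\land,\lor$ for minimum and maximum. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and logarithms are natural. The symbol $\lesssim$ hides a factor depending only on the constants $a,L,c_1,K$ of Theorem~\ref{thm:main}. Given these, it does not depend on $n$, $n_Q$ or $d$.

\section{Estimating Latent Variable Models without Rankings}

In this section we state the hypotheses, the algorithm and its guarantee. We need only a weak form of smoothness.

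\begin{defn}\label{def:smooth}
A function $f:\X\times\X\to[0,1]$ is $\gamma$-smooth with constant $L$ if
\[
|f(\bx,\by)-f(\bx',\by)|\le L\|\bx-\bx'\|^{\gamma\land1}\qquad\text{for all }\bx,\bx',\by\in\X.
\]
\end{defn}

For $\gamma<1$ this is the H\"older condition of \cite{JMMS24}. For $\gamma\ge1$ it is a standard consequence of their condition on derivatives, and is the form used in their proof (see Appendix~\ref{app:holder}). Throughout, $\alpha$ is the smoothness of $f_P$ and $\beta$ that of $f_Q$, as in their appendix, and
\[
a:=\alpha\land1,\qquad b:=\beta\land1 .
\]

\begin{assumption}[Separation]\label{ass:sep}
There are $c_1>0$, $\Delta_n\ge0$ and $p\in\{1,2\}$ such that for all $i\ne j$,
\[
c_1\|\bx_i-\bx_j\|^{pa}-\Delta_n\le\frac1{n^3}d_P(i,j).
\]
\end{assumption}

With $p=1$ this is the lower half of Assumption~2.2 of \cite{JMMS24} as printed. With $p=2$ it is the inequality applied in the proof of their Proposition~A.20. We treat both at once; see Remark~\ref{rem:p}.

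Algorithm~\ref{alg} is their Algorithm~1, with the rounding of the quantile made explicit. Ties may be broken by index or all kept.

\begin{algorithm}[ht]
\caption{Neighborhood Averaging \cite{JMMS24}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $A_P$, $A_Q$, $S$, and a bandwidth $h\in(0,1)$.
\For{$i\in[n]$}
\State Let $T_i$ be the $\lceil hn_Q\rceil$ nodes of $S\setminus\{i\}$ with smallest $d_{A_P}(i,\cdot)$, or all of them if there are fewer.
\State If $i\in S$, add $i$ to $T_i$.
\EndFor
\State \textbf{return} the matrix $\hat Q$ with zero diagonal and, for $i\ne j$,
\[
\hat Q_{ij}=\frac1{|T_i||T_j|}\sum_{r\in T_i}\sum_{s\in T_j}A_{Q;rs}.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f_P$ be $\alpha$-smooth and $f_Q$ be $\beta$-smooth, both with constant $L$, where $\alpha,\beta>0$. Suppose that $P$ satisfies Assumption~\ref{ass:sep}, and that for a constant $K\ge1$,
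\[
\Delta_n\le K\Big(\frac{\log n}{n_Q}\Big)^{a/d},
\qquad
\frac1{K\sqrt{n_Q}}\le h\le K\sqrt{\frac{\log n}{n_Q}} .
\]
Define
\[
R:=\Big(\frac d2\Big)^{b/2}\Big(\frac{\log n}{n_Q}\Big)^{b/(2d)} .
\]
Then with probability at least $1-2n^{-2}$, the output of Algorithm~\ref{alg} satisfies
\[
\max_{i\ne j}|\hat Q_{ij}-Q_{ij}|\lesssim R
\qquad\text{and}\qquad
\frac1{n^2}\|\hat Q-Q\|_F^2\lesssim R^2\land R .
\]
\end{theorem}

This contains Theorem~2.3 of \cite{JMMS24}, which asserts that $n^{-2}\|\hat Q-Q\|_F^2=O(R)$ with probability at least $1-n_Q^{-C}$ for an absolute constant $C>0$. Indeed, if $\log n>n_Q$ then $R\ge2^{-1/2}$ and their bound is trivial. Otherwise their hypothesis $\Delta_n=O\big((\log n/n_Q)^{\frac12\lor\frac ad}\big)$ implies ours. Our range of bandwidths includes $c\sqrt{\log n_Q/n_Q}$, from their statement and experiments, and $c\sqrt{\log n/n_Q}$, from their appendix, for any constant $c>0$. Finally $2n^{-2}\le n_Q^{-1}$, so one can take $C=1$.

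We do not use their rankings assumption, the upper half of their Assumption~2.2, or the condition $\beta\ge\alpha$. We also avoid the restriction $n=n_Q^{O(1)}$ that appears in their Proposition~A.13.

\begin{remark}[On the Separation Assumption]\label{rem:p}
The case $p=2$ is the one of interest. Smoothness gives $n^{-3}d_P(i,j)\le L^2t^{2a}$ for $t=\|\bx_i-\bx_j\|$, by \eqref{eq:upper} below. So $p=1$ requires $c_1t^a-L^2t^{2a}\le\Delta_n$, which fails at any small fixed $t>0$ as $\Delta_n\to0$. The case $p=2$ has no such obstruction. For example, if $d=1$ and $f_P(x,y)=(1+x+y)/3$, then $|(P^2)_{i\ell}-(P^2)_{j\ell}|\ge n|x_i-x_j|/9$. The assumption then holds for all $n\ge3$, with $a=1$, $c_1=1/243$ and $\Delta_n=0$.

The assumption enters only in a deterministic step of the proof. If it holds with probability $1-\eta$ over the latent positions, the conclusion holds with probability at least $1-\eta-2n^{-2}$.
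\end{remark}

\section{Conclusion}

When the source separates latent positions, Algorithm~\ref{alg} is nearest neighbor regression in latent space, up to a constant factor in the radius. This is enough to recover the main theorem of \cite{JMMS24} and to square its rate.

Two questions remain. First, we do not claim that $R^2$ is the minimax rate, and a smaller bandwidth may do better. Second, separation fails for stochastic block models, which \cite{JMMS24} treats by a different algorithm and where the rankings assumption has a real role. It would be useful to have an equally short analysis that covers both kinds of source.

\begin{thebibliography}{JJMMS25}

\bibitem[AK26]{AK26}
B.~Aalipur and R.~Kilby.
Leave-one-out neighborhood smoothing for graphons: Berry--Esseen bounds and edge-wise confidence intervals.
arXiv:2602.02319, 2026.

\bibitem[Aue22]{Aue22}
E.~Auerbach.
Identification and estimation of a partially linear regression model using network data.
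{\em Econometrica}, 90(1), 2022. arXiv:1903.09679.

\bibitem[CTD26]{CTD26}
Y.~Chen, W.~Tang and J.-H.~Du.
Adaptive weighting for statistical network estimation with proxy embeddings.
arXiv:2607.05774, 2026.

\bibitem[EBW16]{EBW16}
J.~Eldridge, M.~Belkin and Y.~Wang.
Graphons, mergeons, and so on!
arXiv:1607.01718, 2016.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[JJMMS25]{JJMMS25}
A.~Jalan, Y.~Jedra, A.~Mazumdar, S.~S.~Mukherjee and P.~Sarkar.
Optimal transfer learning for missing not-at-random matrix completion.
arXiv:2503.00174, 2025.

\bibitem[JMMS24]{JMMS24}
A.~Jalan, A.~Mazumdar, S.~S.~Mukherjee and P.~Sarkar.
Transfer learning for latent variable network models.
arXiv:2406.03437, 2024.

\bibitem[LS10]{LS10}
L.~Lov\'asz and B.~Szegedy.
Regularity partitions and the topology of graphons.
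In {\em An Irregular Mind}, pages 415--446. Springer, 2010.

\bibitem[MCS21]{MCS21}
X.~Mao, D.~Chakrabarti and P.~Sarkar.
Consistent nonparametric methods for network assisted covariate estimation.
In {\em International Conference on Machine Learning}, PMLR 139:7435--7446, 2021.

\bibitem[WCMC25]{WCMC25}
Y.~Wang, Y.-H.~Cheng, D.~Mukherjee and H.~Cheng.
Transfer learning on edge connecting probability estimation under graphon model.
arXiv:2510.05527, 2025.

\bibitem[ZLZ17]{ZLZ17}
Y.~Zhang, E.~Levina and J.~Zhu.
Estimating network edge probabilities by neighbourhood smoothing.
{\em Biometrika}, 104(4):771--783, 2017.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

The only result we import is Hoeffding's inequality, in the following form.

\begin{lemma}[\cite{Hoe63}]\label{lem:hoeffding}
Let $Y=\sum_tw_t\xi_t$, where the $\xi_t\in[0,1]$ are independent and the $w_t\ge0$ are constants with $\sum_tw_t^2\le W$. Then
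\[
\PP\big[|Y-\EE Y|>\sqrt{2W\log n}\big]\le2n^{-4}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $S$ throughout, and put
\[
\eps:=\sqrt{\log n/n_Q},\qquad v:=(K+3)\eps,\qquad \rho:=\sqrt d\,v^{1/d}.
\]
Thus $\rho$ is the diameter of a cube of volume $v$, and $\rho^b\le\sqrt2(K+3)R$. If $v\ge1$ then $R\gtrsim1$, and the theorem holds because all entries of $\hat Q$ and $Q$ lie in $[0,1]$. So assume $v<1$. Since $n\ge n_Q\ge2$ and $a,b\le1\le d$,
\[
1/n_Q\le\eps<1,\qquad \eps\le\eps^{a/d}\le\rho^a,\qquad \eps\le\rho^b .
\]

\subsubsection{Concentration}

We claim that with probability at least $1-2n^{-2}$, the following hold for all $i\ne j$:
\begin{align}
\big|\{s\in S\setminus\{i\}:\|\bx_s-\bx_i\|\le\rho\}\big|&\ge hn_Q,\label{eq:near}\\
\frac1n\big|(A_P^2)_{ij}-(P^2)_{ij}\big|&\le4\eps,\label{eq:codeg}\\
\frac1{|T_i||T_j|}\Big|\sum_{r\in T_i}\sum_{s\in T_j}(A_{Q;rs}-Q_{rs})\Big|&\le4K\eps.\label{eq:noise}
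\end{align}
By symmetry there are $n+2\binom n2=n^2$ inequalities. It therefore suffices to derive each from one use of Lemma~\ref{lem:hoeffding}.

For \eqref{eq:near}, condition on $\bx_i$. The cube $(1-v^{1/d})\bx_i+v^{1/d}\X$ lies in $\X$, contains $\bx_i$, and has volume $v$ and diameter $\rho$. Taking $W=n_Q$, the number of $s\in S\setminus\{i\}$ with $\bx_s$ in this cube is at least
\[
(n_Q-1)v-\sqrt2\,n_Q\eps\ \ge\ (K+3-\sqrt2)n_Q\eps-1\ \ge\ Kn_Q\eps\ \ge\ hn_Q .
\]

For \eqref{eq:codeg}, condition on all latent positions. The products $A_{P;it}A_{P;tj}$ with $t\ne i,j$ involve disjoint pairs of edges, so they are independent with means $P_{it}P_{tj}$. The terms $t=i,j$ contribute at most $2$ to $|(A_P^2)_{ij}-(P^2)_{ij}|$. Taking $W=n$, the left side of \eqref{eq:codeg} is at most $\sqrt{2\log n/n}+2/n\le4\eps$.

For \eqref{eq:noise}, condition also on $A_P$. This fixes $T_i,T_j$ and does not change the law of $A_Q$. Let $N=|T_i||T_j|$, so that $\sqrt N\ge hn_Q\ge\sqrt{n_Q}/K$. Each unordered pair $r\ne s$ has weight at most $2/N$ in the average. These weights sum to at most $1$, so we may take $W=2/N$. There are $|T_i\cap T_j|\le\sqrt N$ terms with $r=s$, each contributing at most $1/N$. Hence the left side of \eqref{eq:noise} is at most $(2\sqrt{\log n}+1)/\sqrt N\le4K\eps$.

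From now on assume \eqref{eq:near}--\eqref{eq:noise}. The rest of the proof is deterministic.

\subsubsection{Graph Distance to Latent Distance}

\begin{lemma}[Localization]\label{lem:local}
For all $i\in[n]$ and $r\in T_i$, we have $\|\bx_i-\bx_r\|\lesssim\rho$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:dist}, $\delta_G(i,j)$ is $n^{-1/2}$ times the Euclidean norm of the vector with coordinates
\[
\frac{(G^2)_{i\ell}-(G^2)_{j\ell}}n=\frac1n\sum_{t=1}^n(G_{it}-G_{jt})G_{t\ell},\qquad \ell\ne i,j .
\]
For $G=P$, smoothness bounds each coordinate in absolute value by $L\|\bx_i-\bx_j\|^a$. Replacing $P$ by $A_P$ moves each coordinate by at most $8\eps$, by \eqref{eq:codeg}. With the triangle inequality we get, for all $i\ne j$,
\begin{equation}\label{eq:upper}
\delta_P(i,j)\le L\|\bx_i-\bx_j\|^a,\qquad |\delta_{A_P}(i,j)-\delta_P(i,j)|\le8\eps .
\end{equation}

Now let $r\in T_i\setminus\{i\}$. Fewer than $hn_Q$ nodes of $S\setminus\{i\}$ are strictly closer to $i$ than $r$ is under $\delta_{A_P}$. So one of the nodes $s$ counted in \eqref{eq:near} has $\delta_{A_P}(i,r)\le\delta_{A_P}(i,s)$. By \eqref{eq:upper},
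\[
\delta_P(i,r)\le\delta_P(i,s)+16\eps\le(L+16)\rho^a .
\]
Assumption~\ref{ass:sep} then gives
\[
c_1\|\bx_i-\bx_r\|^{pa}
\le\delta_P(i,r)^2+K\eps^{2a/d}
\le\delta_P(i,r)^p+K\eps^{pa/d}
\le\big((L+16)^p+K\big)\rho^{pa},
\]
where the middle step uses $\delta_P\le1$, $\eps<1$ and $p\le2$. Raise both ends to the power $1/(pa)$.
\end{proof}

\subsubsection{Overall Error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $i\ne j$. For every $r\in T_i$ and $s\in T_j$, Lemma~\ref{lem:local} and the symmetry and smoothness of $f_Q$ give
\[
|Q_{rs}-Q_{ij}|\le L\|\bx_r-\bx_i\|^b+L\|\bx_s-\bx_j\|^b\lesssim\rho^b .
\]
Averaging over $r,s$ and adding \eqref{eq:noise}, we obtain
\[
|\hat Q_{ij}-Q_{ij}|\lesssim\rho^b+\eps\lesssim R .
\]
The diagonal contributes at most $1/n\le2\eps^2\lesssim R^2$ to $E:=n^{-2}\|\hat Q-Q\|_F^2$. Therefore $E\lesssim R^2$. Since $E\le1$, we also have $E\le\sqrt E\lesssim R$.
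\end{proof}

\subsection{The H\"older Condition}\label{app:holder}

For $\gamma\ge1$ and $q=\lfloor\gamma\rfloor$, Definition~2.1 of \cite{JMMS24} requires
\[
\sum_{|\kappa|=q}\big|\partial_{\bx}^\kappa f(\bx,\by)-\partial_{\bx}^\kappa f(\bx',\by)\big|\le C_\gamma\|\bx-\bx'\| .
\]
Their proof takes for granted that this implies Definition~\ref{def:smooth}. For completeness we check that it does, with no hidden dependence on $d$.

Fix $\bx,\by$. Let $\|\bu\|\le1$, with $u_k\ge0$ where $x_k\le1/2$ and $u_k\le0$ elsewhere. Then $g(t)=f(\bx+t\bu,\by)$ maps $[0,1/2]$ into $[0,1]$, and $g^{(q)}$ is Lipschitz with constant $q!\,C_\gamma$. So the Taylor polynomial of $g$ of degree $q$ at $0$ is bounded in absolute value by $1+C_\gamma$ on $[0,1/2]$. All norms on polynomials of degree at most $q$ are equivalent, so $|g'(0)|\le M_q(1+C_\gamma)$ with $M_q$ depending only on $q$. Every unit vector is a difference of two such vectors $\bu$. Hence $\|\nabla_{\bx}f\|\le2M_q(1+C_\gamma)$ on the convex set $\X$, and this bound serves as $L$.

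\end{document}
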